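# Local Variable Selection and the Minimax Cost of the Oracle Property in Locally Sparse Regression Models

Claude

*Autonomous unpublished manuscript*

## 0.1. Model

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent and identically distributed, that $X_i$ is uniform on $[0,1]^p$, and that

$$Y_i=m(X_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\qquad E(\varepsilon_i^2\mid X_i)\le 1. \tag{1}$$

The error law is otherwise unknown. The function $m$ is continuously differentiable, and the covariates *active* at $x$ are $A_m(x)=\{j:\partial_jm(x)\neq0\}$. The target is $m(x_0)$, where $x_0$ is the center of $B=[1/4,3/4]^p$. Fix $\alpha\ge1$ and integers $0\le d<k\le s$, put $r=\lceil\alpha\rceil-1$, and assume the following.

- **(M1)** On every axis-parallel line, the derivatives of $m$ of orders $0,\dots,r$ are bounded by 1, and the $r$th is $(\alpha-r)$-Hölder with constant 1.
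- **(M2)** $|A_m(x)|\le s$ for every $x$.
- **(M3)** $m$ has *order* at most $k$, meaning that it is a sum of functions of $k$ coordinates each.
- **(M4)** The set $A_0=\bigcup_{x\in B}A_m(x)$ has at most $d$ elements.

All $p$ covariates may be active somewhere, on regions of any shape. When $k=s$, (M3) follows from (M2) by Lemma 1.1. A planar spatially varying coefficient regression (SVCR) model with at most $p_0$ nonzero slopes at each location satisfies (M2) and (M3) with $s=p_0+2$ and $k=3$.

A local selection method has the oracle property if it estimates as well as one that is told which covariates are active where. Brooks (n.d.) and Brooks et al. (2014) develop this property for SVCR models with fixed $p$. Miller and Hall (2010) prove it for nonparametric regression with fixed $p$, and note the difficulty of letting $p$ grow.

When a single small set of covariates serves the whole domain, the price of not knowing it is logarithmic in $p$ (Comminges and Dalalyan, 2012; Yang and Tokdar, 2015). Kohler et al. (2019) and Xu et al. (2026) let the set change among finitely many polytopes or boxes, and bound the integrated risk.

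Here we study the pointwise price under local sparsity. Let $R$ be the minimax mean squared error for $m(x_0)$ under (1) and (M1)–(M4). Put $q=k-d-1$ and

$$\rho=\min\left\{\left(\frac{p^{q}\log p}{n}\right)^{2\alpha/(2\alpha+d)},\ \left(\frac{\log p}{n}\right)^{2\alpha/(2\alpha+k-1)}\right\}. \tag{2}$$

Throughout, $p\ge3k$ and $\log p\le n$, and the constants $c,C>0$ depend only on $\alpha$ and $s$. The results are as follows.

- An oracle given the map $x\mapsto A_m(x)$ has minimax risk of order $n^{-2\alpha/(2\alpha+d)}$ for every $p$. If $m$ depends on only $s$ covariates in total, doing without the oracle replaces $n$ by $n/\log p$ (Theorem 1.4).
- Under local sparsity, $R\le C\rho$ (Theorem 1.1). If $s\ge2^k$, then $\rho$ is the exact order of $R$, apart from a factor $\log p$ near the crossover in (2). For every $s\ge k$, it is the exact order when $p$ is below a small power of $n$, and it is exact up to logarithms when $p\ge n$ is polynomial in $n$ (Theorem 1.3).
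- If $\alpha>1$, selection above a vanishing threshold succeeds at all points at once whenever $\log p=o(n)$ (Theorem 1.2).

Thus for $d\le k-2$ the worst-case price of the oracle property is polynomial in $p$, although that of selection is logarithmic. For example, with $\alpha=2$, $k=3$, $s=8$ and $d=0$, the oracle risk has order $1/n$, whereas $\rho=\min\{p^2\log p/n,\ (\log p/n)^{2/3}\}$.

## 0.2. Estimation

Put $N_*=(n/\log p)^{1/(2\alpha+k-1)}$ and $h=\rho^{1/(2\alpha)}$. The minimum in (2) is attained by the first term if $p\le N_*$ and by the second otherwise. Hence

$$h\le 1/N_*\le1,\qquad nh^{2\alpha+d}=\min(p,1/h)^q\log p. \tag{3}$$

The box $B$ has probability $2^{-p}$ and typically contains no data when $p$ is large. We therefore write $m(x_0)$ as a sum of integrals that can be estimated from outside $B$.

Let $P_B$ denote the uniform law on $[1/4,3/4]$ in each coordinate being integrated. For $V\subset\{1,\dots,p\}$ and $a\in[1/4,3/4]^V$, define a function of the remaining coordinates by

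$$g_{V,a}(z)=\sum_{U\subset V}(-1)^{|V\setminus U|}\,m(x_{0,U},a_{V\setminus U},z).$$

Put $\theta_V(a)=\int g_{V,a}\,dP_B$ and $\theta_V=\int\theta_V(a)\,P_B(da)$. By inclusion–exclusion, $\sum_Vg_{V,x_V}(x_{-V})=m(x_0)$ for every $x$. For $x\in B$, the terms with $V\not\subset A_0$ vanish. So

$$m(x_0)=\sum_{V\subset A_0}\theta_V,\qquad \theta_V=0\ \text{ if }V\not\subset A_0. \tag{4}$$

Let $K$ be a bounded kernel supported in $[-1/4,1/4]$, with integral one and vanishing moments of orders $1,\dots,r$. Write $K_h=h^{-1}K(\cdot/h)$. For each $V$ with $|V|\le d$ and each $a$, form

$$Z_i=Y_i\prod_{j\in V}\{K_h(X_{ij}-1/2)-K_h(X_{ij}-a_j)\}.$$

Take the weights $w_{\tau\tau'}$, $\tau,\tau'\in\mathcal T$, of Lemma 1.2 below, with $t=k-|V|$ and $N=\lceil1/h\rceil$. Let $L$ be the least odd integer above $4+\log(p|\mathcal T|)$. Form $L$ disjoint groups of $\lfloor n/L\rfloor$ observations, and let $T_{\tau\tau'}(a)$ be the median of the group means of $Z_iw_{\tau\tau'}(X_{i,-V})$. Set

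$$\hat\theta_V=\int\min_\tau\max_{\tau'}T_{\tau\tau'}(a)\,P_B(da). \tag{5}$$

The estimator $\hat m(x_0)$ is the sum of the $2^d$ values $\hat\theta_V$ that are largest in absolute value. It is set to zero if some $L$ exceeds $n$. It does not use $A_0$.

The median of means is due to Nemirovsky and Yudin (1983). The pairwise comparison in (5) follows work on linear functionals over unions of convex sets (Cai and Low, 2004; Juditsky and Nemirovski, 2020).

# 1. Asymptotics

## 1.1. Consistency

**Theorem 1.1.** *Under (1) and (M1)–(M4), $E\{\hat m(x_0)-m(x_0)\}^2\le C\rho$.*

Two standard tools are used below. First, every function on the cube equals $\sum_Sg_S(x_S)$, where its *components* are

$$g_S(x_S)=\sum_{U\subset S}(-1)^{|S\setminus U|}g(x_U,0).$$

It has order at most $t$ exactly when $g_S\equiv0$ for all $|S|>t$.

Second, cut $[0,1]$ into $N$ equal *cells*, and place $r+1$ equally spaced *nodes* inside each. Suppose that a function of at most $k$ variables satisfies (M1) up to a constant factor. Then on each product of cells it is within $CN^{-\alpha}$ of its tensor polynomial interpolant at the nodes. This follows from Taylor's theorem, applied one coordinate at a time.

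The proof of the theorem needs two lemmas.

**Lemma 1.1.** *Let $g\in C^1([0,1]^p)$ satisfy (M2). Then $\Phi\circ g$ has order at most $s$ for every $\Phi:\mathbb R\to\mathbb R$. At each $x$, at most $8^s$ of the numbers $g_S(x_S)$ are nonzero.*

*Proof.* For an axis-parallel box $D$, let $\Delta_Df$ be the alternating sum of $f$ over its vertices. This is additive under grid subdivision. Call $f$ *balanced* on $D$ if some bijection from the positive to the negative vertices preserves $f$. This is equivalent to $\Delta_D(\Phi\circ f)=0$ for all $\Phi$, and also to the same identity for polynomials $\Phi$ only.

We claim that if $D$ has dimension $l$, $f\in C^1(D)$ and $\partial_1f\cdots\partial_lf\equiv0$, then $f$ is balanced on $D$. This is clear for $l=1$, and we use induction. The hypothesis passes to polynomials in $f$, so it suffices to show that $\Delta_Df=0$. Write $D=I\times D'$ and $u_y=\partial_1f(y,\cdot)$, so that $\Delta_Df=\int_I\Delta_{D'}u_y\,dy$.

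Fix $y\in I$ and $\eta>0$, and put $\Phi(v)=v1\{|v|>\eta\}$. Choose a nondegenerate interval $I'\subset I$ containing $y$, and subdivide $D'$ into boxes $D''$, so that $\partial_1f$ oscillates by less than $\eta$ on each $I'\times D''$. If $|u_y|\le\eta$ on $D''$, then $\Delta_{D''}(\Phi\circ u_y)=0$.

Otherwise $\partial_1f$ has no zero in $I'\times D''$. By induction, $f(y',\cdot)$ is balanced on $D''$ for all $y'\in I'$. There are finitely many bijections, so one of them works along a sequence $y'\to y$ with $y'\ne y$. That bijection preserves $f(y,\cdot)$ and hence the derivative $u_y$. Again $\Delta_{D''}(\Phi\circ u_y)=0$.

Summing gives $\Delta_{D'}(\Phi\circ u_y)=0$, so $|\Delta_{D'}u_y|\le2^{l-1}\eta$. Letting $\eta\to0$ proves the claim. Applied to boxes of dimension above $s$, the claim gives the first assertion.

The second assertion uses the granularity of low-degree Boolean functions (O'Donnell, 2014, Chapter 1). Fix $x$, and for $z\in\{0,1\}^p$ put

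$$F(z)=g(z_1x_1,\dots,z_px_p)=\sum_Sg_S(x_S)\prod_{j\in S}z_j.$$

The indicator of each level set of $F$ is a multilinear polynomial of degree at most $s$ with integer coefficients. In the variables $2z_j-1$, its coefficients are multiples of $2^{-s}$. By Parseval's identity, their squares sum to one over all level sets together. So $F$ involves at most $4^s$ monomials in these variables, and each expands into at most $2^s$ monomials in $z$. □

Fix $1\le t\le k$ and put $M=2^k8^s$. Let $\mathcal G$ be the class of functions on a cube of given dimension at most $p$ that have order at most $t$, satisfy (M1) with constant $2^k$, and have at most $M$ nonzero components at each point.

**Lemma 1.2.** *For every integer $N\ge1$ there are a finite set $\mathcal T$ and weights $w_{\tau\tau'}=w_{\tau'\tau}$ of integral one such that*

$$\max_{\tau,\tau'}\|w_{\tau\tau'}\|_2^2\,\log(p|\mathcal T|)\le C\min(p,N)^{t-1}\log p, \tag{6}$$

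*and the following holds. For each $g\in\mathcal G$ there is a $\tau$ such that, for all $\tau'$ and all continuous $\tilde g$ of order at most $t$,*

$$\left|\int\tilde g\,w_{\tau\tau'}\,dx-\int g\,dP_B\right|\le C(N^{-\alpha}+\|\tilde g-g\|_\infty). \tag{7}$$

*Proof.* Given $g$, a set $U$ and $\xi\in[0,1]^U$, consider the sets $S\setminus U$ for which $S\supsetneq U$ and $g_S(\xi,\cdot)\not\equiv0$. If several of these are pairwise disjoint, the corresponding components are all nonzero at some common point, so there are at most $M$ of them. Let $J(U,\xi)$ be the union of a maximal disjoint subfamily. It has at most $tM$ elements and meets every one of the sets.

*First case: $p<N$.* Let $\phi$ equal $1$ on $[1/4,3/4]$ and $-1$ elsewhere. The functions $\phi_S=\prod_{j\in S}\phi(x_j)$ are orthonormal, and their sum is the density of $P_B$.

Let $\mathcal T$ consist of the sets of at most $tM$ coordinates. Let $w_{\tau\tau'}$ be the sum of $\phi_S$ over all $|S|<t$ and over those $S$ of size $t$ that meet $\tau\cup\tau'$. Then $\|w_{\tau\tau'}\|_2^2\le Cp^{t-1}$ and $\log|\mathcal T|\le C\log p$, which gives (6).

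For $f$ of order at most $t$,

$$\int f\,dP_B-\int fw_{\tau\tau'}\,dx=\sum_{|S|=t,\ S\cap(\tau\cup\tau')=\emptyset}\int f\phi_S\,dx. \tag{8}$$

Take $\tau$ to be the set $J$ for $U=\emptyset$. Then (8) vanishes for $f=g$, because $\int g\phi_S=\int g_S\phi_S$ when $|S|=t$.

In general, (8) is the coefficient of $\lambda^t$ in $\int f\prod_{j\notin\tau\cup\tau'}\{1+\lambda\phi(x_j)\}\,dx$. This polynomial has degree at most $t$. On $[-1,1]$ it is bounded by $\|f\|_\infty$, since the product is then a probability density. So (8) is at most $C\|f\|_\infty$ in absolute value. Taking $f=\tilde g-g$ gives (7).

*Second case: $N\le p$.* Let $\mathcal T$ consist of labeled trees of the following kind. A vertex at depth $l\le t-1$ is a sequence $v=(j_1,c_1,\dots,j_l,c_l)$ of coordinates and cells, and the root is the empty sequence. Each vertex carries a set $J_v$ of at most $C_0=tM(r+1)^t$ coordinates. If $l<t-1$, its children are $(v,j,c)$ for all $j\in J_v$ and all cells $c$. A tree has at most $CN^{t-1}$ vertices, so $\log|\mathcal T|\le CN^{t-1}\log p$.

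Say that $x$ *visits* $v$ if $x_{j_1}\in c_1,\dots,x_{j_l}\in c_l$. Let $I_\tau(x)$ be the union of $J_v$ over the visited vertices. It has at most $tC_0^t$ elements. Put

$$I(x)=I_\tau(x)\cup I_{\tau'}(x),\qquad w_{\tau\tau'}(x)=\prod_{j\in I(x)}\{1+\phi(x_j)\}.$$

These weights are nonnegative and bounded by $C$, so (6) holds.

Changing coordinates of $x$ outside $I(x)$ leaves $I_\tau(x)$ and $I_{\tau'}(x)$ unchanged. Suppose that it also leaves a bounded function $F$ unchanged. Then $F1\{I=S\}$ depends only on $x_S$, for each $S$. Summing over $S$ gives

$$\int Fw_{\tau\tau'}\,dx=\int F\,dP_B. \tag{9}$$

In particular the weights have integral one.

For the given $g$, define $\tau$ by letting $J_v$ be the union of $J(\{j_1,\dots,j_l\},\xi)$ over the nodes $\xi$ of $c_1\times\dots\times c_l$. Suppose that $g_S(\xi)\neq0$ at a node $\xi$ of the product of cells containing $x_S$. For each $U\subsetneq S$, the set $J(U,\xi_U)$ meets $S\setminus U$. Starting at the root, we can therefore add the elements of $S$ one at a time along visited vertices. Hence $S\subset I_\tau(x)$.

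By interpolation, $|g_S(x_S)|\le CN^{-\alpha}$ whenever $S\not\subset I_\tau(x)$. At most $M$ components are nonzero at $x$, so $F(x)=\sum_{S\subset I_\tau(x)}g_S(x_S)$ is uniformly within $CN^{-\alpha}$ of $g$. This $F$ satisfies (9), and (7) follows. □

*Proof of Theorem 1.1.* We bound the bias and the deviation of each $T_{\tau\tau'}(a)$, and then combine them.

*Bias.* The function $g=g_{V,a}$ is a signed sum of at most $2^k$ restrictions of $m$. Differencing removes every component of $m$ whose index set does not contain $V$. So $g\in\mathcal G$ with $t=k-|V|$, by Lemma 1.1.

Each kernel difference integrates to zero, so $\tilde g=E(Z_i\mid X_{i,-V}=\cdot)$ also has order at most $t$. By (M1), applied one coordinate at a time, $\|\tilde g-g\|_\infty\le Ch^\alpha$. Let $\tau^*$ be the index given by Lemma 1.2. For every $\tau'$, the mean of $Z_iw_{\tau^*\tau'}$ is within $Ch^\alpha$ of $\theta_V(a)$.

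*Deviation.* Each $Z_iw_{\tau\tau'}$ has variance at most $v=Ch^{-|V|}\max\|w_{\tau\tau'}\|_2^2$, and we may take $v\ge1$. By (6), (3) and $|V|\le d$,

$$\frac{vL}{n}\le\frac{Ch^{-d}\min(p,1/h)^q\log p}{n}=Ch^{2\alpha}.$$

If $L>n$, this forces $\rho\ge c$, and the zero estimator suffices. Otherwise, Chebyshev's inequality shows that a group mean errs by more than $u(2vL/n)^{1/2}$ with probability at most $u^{-2}$. The median does so only if half the groups do, which has probability at most $(2/u)^L$. Integrating this tail gives

$$E|T_{\tau^*\tau'}(a)-\theta_V(a)|^{L/2}\le(Ch^\alpha)^{L/2}.$$

*Combination.* By symmetry of the weights, the integrand of (5) lies between $\min_{\tau'}T_{\tau^*\tau'}(a)$ and $\max_{\tau'}T_{\tau^*\tau'}(a)$. A maximum over $\tau'$ multiplies the moment norm of order $L/2$ by at most $|\mathcal T|^{2/L}\le C$. Integration over $a$ preserves the bound, by Minkowski's inequality. A maximum over the sets $V$ of one size costs at most $p^{2d/L}\le C$. Thus $\epsilon=\max_{|V|\le d}|\hat\theta_V-\theta_V|$ satisfies $E\epsilon^2\le C\rho$.

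If a nonzero $\theta_V$ is not among the $2^d$ terms selected, then by (4) a zero term was selected, and so $|\theta_V|\le2\epsilon$. Therefore $|\hat m(x_0)-m(x_0)|\le3\cdot2^d\epsilon$. □

## 1.2. Selection

**Theorem 1.2.** *Let $\alpha>1$ and $\lambda_n=\{\log(np)/n\}^{(\alpha-1)/(2\alpha+k)}$. There is a rule $\hat A$ such that, under (1) and (M1)–(M3), with probability at least $1-1/(np)$,*

$$\{j:|\partial_jm(x)|>C\lambda_n\}\subset\hat A(x)\subset A_m(x)\qquad\text{for all }x\in[0,1]^p.$$

*Proof.* The plan is to estimate the components from the highest order down, thresholding so that their errors do not accumulate. Put $\epsilon=\{\log(np)/n\}^{\alpha/(2\alpha+k)}$ and $N=\lceil\epsilon^{-1/\alpha}\rceil$. We may assume that $\epsilon$ is small, since otherwise $\hat A=\emptyset$ works.

For $|S|\le k$, let $\bar m^S=E(Y_i\mid X_{i,S}=\cdot)$, which satisfies (M1). Consider its coefficients in the orthonormal tensor Legendre polynomials of degree at most $r$ in each coordinate, on each product of cells. Each coefficient is the mean of an observable variable with variance at most 2. Estimate it by a median of $\lceil C\log(np)\rceil$ group means.

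There are at most $C(np)^k$ coefficients. By the tail bound above, with probability at least $1-1/(np)$ all errors are at most $C\{\log(np)/n\}^{1/2}$. On this event every $\bar m^S$ is estimated uniformly within

$$CN^{k/2}\{\log(np)/n\}^{1/2}+CN^{-\alpha}\le C\epsilon.$$

The component of $\bar m^S$ with index $S$ is $m_S+\int\sum_{U\supsetneq S}m_U\,dx_{-S}$. Suppose that for all $|U|>l$ we have estimates with

$$|\tilde m_U-m_U|\le2e_{l+1}1\{m_U\neq0\}. \tag{10}$$

For $l=k$ this holds with $\tilde m_U=0$ and $e_{k+1}=0$. For $|S|=l$, subtract the estimated integral from the estimated component. By Lemma 1.1, the result is within $e_l=C\epsilon+2\cdot8^se_{l+1}$ of $m_S$. Set it to zero wherever its absolute value is at most $e_l$, and call the outcome $\tilde m_S$. This gives (10) one order lower.

By Lemma 1.1 again, $\tilde m=\sum_S\tilde m_S$ satisfies $\|\tilde m-m\|_\infty\le C\epsilon$. Interpolate $\tilde m$ along the $j$th coordinate at the nodes of the cell containing $x_j$, and differentiate. This estimates $\partial_jm(x)$ within $CN(\epsilon+N^{-\alpha})\le C'\lambda_n$. Let $\hat A(x)$ contain those $j$ whose estimate exceeds $C'\lambda_n$ in absolute value. □

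## 1.3. Oracle property

The next theorem shows that the polynomial factor in (2) cannot be avoided.

**Theorem 1.3.** *Under (1) and (M1)–(M4), the following bounds hold, even if $A_0$ is known.*

*(a) Let $s\ge d+2^{q+1}-1$, which is automatic if $q=0$ or $s\ge2^k$. Then $R\ge c\rho/\log p$. Moreover $R\ge c\rho$ if $q=0$, or if $p\log p\le N_*$, or if $p\ge N_*^{1+\eta}$ for a fixed $\eta>0$. In the last case $c$ also depends on $\eta$.*

*(b) Let $s\ge k$, $q\ge1$ and $(p^q\log p)^{4\alpha+2d+1}\le n$. Then $R\ge c\rho$. This remains true if the errors are known to be standard normal.*

*(c) Let $s\ge k$, $q\ge1$ and $n\ge C$. Then*

$$R\ge c\min\left\{(p/n)^{2\alpha/(2\alpha+d)},\ (n\log^{5q+1}n)^{-2\alpha/(2\alpha+k-1)}\right\}.$$

*Proof.* We shift the value of $m$ on $B$, and offset the shift outside $B$ through covariates that change too often to be found. A simpler form of this effect occurs in estimating the sum of a sparse vector (Collier et al., 2017).

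Take a smooth $\kappa:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$, with $\kappa(0)=1$, all of whose derivatives vanish wherever $\kappa\in\{0,1\}$. For a small constant $\gamma$, put

$$\delta=\gamma h^\alpha,\qquad \beta(x)=\delta\prod_{j\le d}\kappa\{(x_j-1/2)/h\},\qquad \Lambda=n\|\beta\|_2^2\le\gamma^2nh^{2\alpha+d}.$$

The bandwidth $h$ is that of (3) unless stated otherwise. The constants $C$ below do not depend on $\gamma$.

We use functions $m=\beta G$, where $G$ depends on $x_{d+1},\dots,x_p$. Call $G$ *admissible* if it is smooth, is constant on $B$, has order at most $q+1$, has at most $s-d$ active covariates at each point, and satisfies $|\partial_j^lG|\le Ch^{-l}$ for $0\le l\le r+1$. Then $|\partial_j^lm|\le C\gamma h^{\alpha-l}$. For small $\gamma$, (M1) holds with constant $1/2$, and (M2)–(M4) hold.

If $d\ge1$, add the known function $\sum_{j\le d}x_j/(2d)$ to every $m$ and every response. This preserves the assumptions and all distances between laws, and makes $A_0=\{1,\dots,d\}$ throughout. We omit it from the notation.

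Let $P_m$ be the law of the sample when $Y_i\in\{-1,1\}$ has conditional mean $m(X_i)$. This satisfies (1). For functions bounded by $1/2$, direct calculation gives

$$\int\frac{dP_m\,dP_{m'}}{dP_{m^\circ}}=\left\{1+\int\frac{(m-m^\circ)(m'-m^\circ)}{1-(m^\circ)^2}\,dx\right\}^n. \tag{11}$$

In particular, if $G$ is random and $G'$ is an independent copy,

$$1+\chi^2(EP_{\beta G},P_0)\le E\exp(\Lambda\langle G,G'\rangle). \tag{12}$$

Suppose that two priors on admissible functions have $G=0$ and $G=1$ on $B$, and that their mixtures are within total variation $1/2$. Then Le Cam's testing argument gives $R\ge\delta^2/16$ (Tsybakov, 2009, Chapter 2). In (a) and (b), the first prior is $G\equiv0$.

For $f$ supported in $[1/5,4/5]$, put $f^\sharp(y)=f(y)-5f(5y)$. Then $f^\sharp=f$ on $[1/5,4/5]$, $\int f^\sharp=0$, and $\langle f^\sharp,g^\sharp\rangle=6\langle f,g\rangle$. Fix a smooth $b\ge0$ supported in $[1/5,4/5]$ and equal to one on $[1/4,3/4]$, and put $\psi=b^\sharp$. For (a) and (b), choose disjoint pools of coordinates above $d$, numbered $0,\dots,q$, each of size $p'\ge cp$.

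*First construction, for (a).* For an integer $N\le1/h$, write $b=\sum_{v=1}^Nb_v$. Choose the $b_v$ smooth and nonnegative, with supports of length at most $C/N$ and $|b_v^{(l)}|\le CN^l$, so that only consecutive supports meet. Define random functions recursively by

$$G^{(0)}=\psi(x_j),\qquad G^{(l)}=\sum_{v=1}^Nb_v^\sharp(x_j)\,G_v^{(l-1)}.$$

At level $l$ the index $j$ is uniform on pool $l$, and the $G_v^{(l-1)}$ are independent copies of $G^{(l-1)}$, independent of $j$. By induction, $G^{(l)}$ equals one on $B$, has order at most $l+1$, and has at most $2^{l+1}-1$ active covariates at each point. It also obeys the derivative bounds. So $G^{(q)}$ is admissible.

Put $F_l(u)=\log E\exp(u\langle G^{(l)},G'^{(l)}\rangle)$ for $u\ge0$. The inner product vanishes unless the two top indices agree, since $\int b_v^\sharp=0$. If they agree and $l\ge1$, it is nonnegative and at most

$$\frac CN\sum_{|v-v'|\le1}\langle G_v^{(l-1)},G_{v'}'^{(l-1)}\rangle.$$

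For each fixed value of $v-v'$, the terms are independent. Hölder's inequality over the three values gives, for a constant $C_1$,

$$F_0(u)\le\frac{e^{C_1u}-1}{p'},\qquad F_l(u)\le\frac{\exp\{NF_{l-1}(C_1u/N)\}-1}{p'}.$$

Hence $F_q(\Lambda)\le(e^{y_q}-1)/p'$, where

$$y_0=C_1^{q+1}\Lambda/N^q,\qquad y_{l+1}=(N/p')(e^{y_l}-1).$$

We use the inequality $z^u-1\le uz$ for $z\ge1$ and $0\le u\le1$. It shows that $y_q\le C\gamma^2\log p$ implies $F_q(\Lambda)\le C\gamma^2$, which suffices by (12). We check this condition in each case, using (3).

- If $q=0$, it is immediate.
- If $q\ge1$ and $p\log p\le N_*$, take $N=\lfloor p\log p\rfloor$. Then $y_0\le C\gamma^2(\log p)^{1-q}$, and $y_{l+1}\le Cy_l\log p$ while $y_l\le1$. So $y_l\le C\gamma^2(\log p)^{1+l-q}$ for all $l\le q$.
- If $q\ge1$ and $p\ge N_*^{1+\eta}$, take $N=\lfloor N_*\rfloor$. Then $y_0\le C\gamma^2\log p$, so $y_1\le Cp^{-\eta/(1+\eta)}(p^{C\gamma^2}-1)\le C_\eta\gamma^2$. After that, $y_{l+1}\le Cy_l$.
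- For the general bound, take $N=\lfloor\min(p,1/h)\rfloor$, and then replace $h$ by $h(\log p)^{-1/(2\alpha+d)}$. Every $y_l$ is then at most $C\gamma^2$, and $\delta^2\ge\gamma^2\rho/\log p$.

*Second construction, for (b).* When $s=k$ the pieces cannot overlap, so we separate them by narrow gaps. Put $N=\lceil p^q\log p\rceil$. The hypothesis gives $p\le N_*$, $\Lambda\le\gamma^2N$ and $N^2h\le C$.

Let $b_v$ now be the restrictions of $b$ to $N$ equal subintervals of $[1/5,4/5]$. Draw $j$ from pool 0 and $j_{vl}$ from pool $l$, all uniformly and independently. Put

$$\Psi_v=\prod_{l=1}^q\psi(x_{j_{vl}}),\qquad G^\circ=\sum_vb_v^\sharp(x_j)\Psi_v.$$

Two independent copies of $G^\circ$ are orthogonal unless their indices $j$ agree. In that event, their inner product is at most $C/N$ times a binomial variable with parameters $N$ and $(p')^{-q}$. By (12),

$$\chi^2(EP_{\beta G^\circ},P_0)\le\frac{\exp\{N(e^{C\Lambda/N}-1)(p')^{-q}\}-1}{p'}\le\frac{p^{C\gamma^2}-1}{p'}\le C\gamma^2.$$

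Let $\zeta:[0,1]\to[0,1]$ be smooth with $|\zeta^{(l)}|\le Ch^{-l}$. Choose it to vanish near the jumps of the $b_v^\sharp$ and to equal one at distance more than $h$ from them. Then

$$G=\psi(x_j)+\zeta(x_j)\sum_vb_v^\sharp(x_j)(\Psi_v-1)$$

equals one on $B$ and has at most $q+1$ active covariates at each point. It is admissible for every $s\ge k$.

Since $G=G^\circ$ wherever $\zeta(x_j)=1$, we have $\|G-G^\circ\|_2^2\le CNh$. The Kullback–Leibler divergence between $P_{\beta G}$ and $P_{\beta G^\circ}$ is therefore at most $C\Lambda Nh\le C\gamma^2$. Pinsker's inequality completes the bound.

For standard normal errors, the right side of (11) with $m^\circ=0$ becomes $(\int e^{mm'})^n$. This is at most $\exp\{n\langle m,m'\rangle+n\int(mm')^2\}$. The extra term is at most $C\Lambda\delta^2\le C\Lambda h\le C\gamma^2$, and the rest of the argument is unchanged.

*Third construction, for (c).* Here the gaps are too numerous to ignore. We arrange instead for them to look alike under the two hypotheses. The moment matching is of the kind used by Wu and Yang (2019). The idea that bounded independence does not determine percolation is from Benjamini et al. (2012). Put

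$$Q=\lceil\log n\rceil,\qquad \ell=Q^5,\qquad h=\min\{(p/n)^{1/(2\alpha+d)},\ (nQ^{5q+1})^{-1/(2\alpha+k-1)}\}.$$

Then $h\ge n^{-C}$, and

$$\Lambda\le\gamma^2p,\qquad \Lambda Q(\ell h)^q\le\gamma^2. \tag{13}$$

Consider a polynomial of degree at most $Q$ that is bounded by one on $[Q^{-3},1]$. By the extremal property of Chebyshev polynomials, its absolute value at zero is at most $\cosh(CQ^{-1/2})=1+o(1)$. By the Hahn–Banach theorem, evaluation at zero of polynomials of this degree is represented by a signed measure $\sigma_+-\sigma_-$ on $[Q^{-3},1]$ of total variation $1+o(1)$. Its total mass is one, so $\sigma_-$ has mass $o(1)$.

Let $\nu_1$ be $\sigma_+$, normalized. Let $\nu_0$ be the sum of $\sigma_-$ and a unit mass at zero, normalized. These two laws have the same first $Q$ moments.

Write $u=(x_{d+1},\dots,x_{d+q})$, and call the points $v\in\ell h\mathbb Z^q\cap[0,1]^q$ *centers*. There are at most $n^C$ of them. Under hypothesis $\omega\in\{0,1\}$, draw $\lambda_v\sim\nu_\omega$ independently. Given these, draw independent Bernoulli$(\lambda_v)$ variables $z_{v1},\dots,z_{v\ell}$. Define

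$$\kappa_{vl}(u)=\kappa(\|u-v\|_2/h-q\ell-l),\qquad \mu(u)=1-\prod_{v,l}\{1-z_{vl}\kappa_{vl}(u)\}.$$

For fixed $v$, the $\kappa_{vl}$ are supported on disjoint shells inside the ball of radius $(q+2)\ell h$ about $v$. These balls have bounded overlap, so the derivatives of $\mu$ of order $l\le r+1$ are at most $Ch^{-l}$.

We claim that, with probability $1-o(1)$ under hypothesis $\omega$, every connected component $D$ of $\{\mu\ne\omega\}$ has volume

$$|D|\le CQ(\ell h)^q. \tag{14}$$

Call a center *occupied* if some $z_{vl}=1$. Under $\omega=1$, all centers are occupied, except with probability at most $n^Ce^{-Q^2}$. Each point is within $q\ell h$ of a center, and is then enclosed by a sphere of radius at most $(q+1)\ell h$ on which $\mu=1$. This gives (14).

Under $\omega=0$, centers are occupied independently with probability $o(1)$. Join two centers if their balls meet. This graph has bounded degree, so it has at most $n^CC^Q$ connected sets of size $Q$. With probability $1-o(1)$, none of them is fully occupied. Since $\{\mu\neq0\}$ lies in the balls of the occupied centers, (14) follows.

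Give each component $D$ an independent index $j_D$, uniform on $\{k,\dots,p\}$, and put

$$G=\omega+\sum_D1_D(u)\{\mu(u)-\omega\}\{1-\psi(x_{j_D})\}. \tag{15}$$

By the choice of $\kappa$, all derivatives of $\mu-\omega$ vanish on its zero set. Its product with the indicator of any union of components is therefore smooth, with the same derivative bounds. So $G$ is admissible for every $s\ge k$, and $G=\omega$ on $B$.

Condition on a value of $z$ for which (14) holds. On $D$ we have $G-\mu=-(\mu-\omega)\psi(x_{j_D})$, and $\int\psi=0$. By (11) with $m^\circ=\beta\mu$, followed by (13),

$$1+\chi^2(EP_{\beta G},P_{\beta\mu})\le E\exp\Big(C\Lambda\sum_D|D|\,1\{j_D=j_D'\}\Big)\le\exp(C\Lambda/p)\le e^{C\gamma^2}.$$

Under either hypothesis, the mixture of $P_{\beta G}$ is thus within total variation $C\gamma+o(1)$ of the mixture of $P_{\beta\mu}$.

It remains to compare the two mixtures of $P_{\beta\mu}$. We change the law of one center $v$ at a time, conditioning on the others. Let $m^\circ$ be $\beta\mu$ with all $z_{vl}=0$. Then $\beta\mu=m^\circ+\sum_lz_{vl}f_l$, where the $f_l$ have disjoint supports and $|f_l|\le\beta\kappa_{vl}$. The right side of (11) becomes

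$$\Big(1+\sum_lz_{vl}z_{vl}'e_l\Big)^n,\qquad e_l\ge0,\qquad n\sum_le_l\le C\Lambda(\ell h)^q\le1.$$

Integrate this against the difference of the two laws in both $z_v$ and $z_v'$. The result is the squared $L^2(P_{m^\circ})$ distance between the two mixture densities. In the binomial expansion, terms of degree at most $Q$ integrate to zero because the moments match. The remaining terms contribute at most $4\sum_{l>Q}1/l!\le4/Q!$.

Summing over centers, the total variation is at most $n^C(Q!)^{-1/2}=o(1)$. This proves (c). □

For comparison, we compute the two benchmark risks.

**Theorem 1.4.** *Assume (1) and (M1)–(M4).*

*(a) If the estimator is given the map $x\mapsto A_m(x)$, the minimax risk has order $n^{-2\alpha/(2\alpha+d)}$, uniformly in $p$.*

*(b) If instead $m$ is only known to depend on at most $s$ covariates in total, the minimax risk has order $(\log p/n)^{2\alpha/(2\alpha+d)}$.*

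*Proof.* For (a), we show that the oracle can identify a constant fraction of the sample to which the local model applies. Let $\mathcal L$ be the vector space of $C^1$ functions $g$ with $A_g(x)\subset A_m(x)$ for all $x$. Write $x=(u,z)$ with $u=x_{A_0}$, and $x_0=(u_0,z_0)$. The closed set

$$W=\{(u,z):g(u,z)=g(u,z_0)\text{ for all }g\in\mathcal L\}$$

is known to the oracle and contains $B$. Let $\pi(u)$ be the volume of its section at $u$.

Fix $(u,z)\in B$, and consider the points $(u,\,z+\xi/2\bmod1)$ as $\xi$ ranges over binary vectors. A real vector space is not a finite union of proper subspaces. So a single $g\in\mathcal L$ differs from $g(u,z_0)$ at all those points that lie outside $W$.

By Lemma 1.1, the indicator of $W$ on these points is a polynomial in $\xi$ of degree at most $s$ with integer coefficients. It equals one at $\xi=0$, so its mean is a positive multiple of $2^{-s}$. Averaging over $z\sim P_B$ gives $\pi(u)\ge2^{-s}$.

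With $h=n^{-1/(2\alpha+d)}$, the sample mean of

$$Y_i\,1_W(X_i)\,\pi(X_{i,A_0})^{-1}\prod_{j\in A_0}K_h(X_{ij}-1/2)$$

has bias at most $Ch^\alpha$ and variance at most $C/(nh^d)$. For the lower bound, the functions $\beta$ and $-\beta$ with this $h$ have the same active sets, and their sample laws have divergence at most $C\gamma^2$.

For (b), take $h=(\log p/n)^{1/(2\alpha+d)}$. Let $\mathcal T$ consist of the sets of at most $s$ coordinates, and put $w_{\tau\tau'}=\prod_{j\in\tau\cup\tau'}\{1+\phi(x_j)\}$. Then (7) holds for functions of $s$ covariates, and the left side of (6) is at most $C\log p$. The proof of Theorem 1.1 gives the upper bound. The prior $G^{(0)}$ in the first construction gives the lower bound. □

Together, Theorems 1.3(c) and 1.4 show the following. If $d\le k-2$ and $p$ grows like any positive power of $n$, then the worst-case risk of every estimator exceeds the oracle's by a power of $n$. This holds even when the covariates active near $x_0$ are known.

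The effect already occurs in an SVCR model. For $d=0$ and $k=3$, the function $\delta G$ from (15) has a planar location $u$, a constant intercept, and independent bounded covariates $1-\psi(x_j)$ of mean one. At most one slope is nonzero at each location. With errors as in (1) and $p\ge n$, the worst-case mean squared error for that constant intercept is at least $n^{-\alpha/(\alpha+1)}$ up to logarithms, while the oracle's has order $1/n$.

One range of exponents remains open. If $q\ge2$ and $k\le s<d+2^{q+1}-1$, our bounds do not match for $p$ between the range of Theorem 1.3(b) and $n^{q/(2\alpha+k-1)}$. The upper bounds use the uniform design and knowledge of $\alpha,d,k,s$, and we do not claim that (5) can be computed efficiently.

# 2. References

Benjamini, I., O. Gurel-Gurevich, and R. Peled (2012). On K-wise independent distributions and Boolean functions. arXiv:1201.3261.

Brooks, W. (n.d.). Local variable selection and parameter estimation of spatially varying coefficient regression models. Manuscript.

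Brooks, W., J. Zhu, and Z. Lu (2014). Local adaptive grouped regularization and its oracle properties for varying coefficient regression. arXiv:1411.5725.

Cai, T. T. and M. G. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics 32*, 552–576.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics 45*, 923–958.

Comminges, L. and A. S. Dalalyan (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Annals of Statistics 40*, 2667–2696.

Juditsky, A. and A. Nemirovski (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference 9*, 423–453.

Kohler, M., A. Krzyżak, and S. Langer (2019). Estimation of a function of low local dimensionality by deep neural networks. arXiv:1908.11140.

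Miller, H. and P. Hall (2010). Local polynomial regression and variable selection. arXiv:1006.3342.

Nemirovsky, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press, New York.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics 47*, 857–883.

Xu, Z., S. Ghosh, and Y. S. Tan (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Yang, Y. and S. T. Tokdar (2015). Minimax-optimal nonparametric regression in high dimensions. *Annals of Statistics 43*, 652–674.
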